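# The maximum entropy barrier for singular measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blekherman and Lasserre showed that an interior point of the cone of moments of degree at most $2d$ is represented by a density $e^{p_d}$, even when it comes from a singular measure, and that the associated entropy $f_d^*$ is a barrier for the cone. We ask how fast $f_d^*$ grows with $d$ along the truncations of one measure, made of a positive background and a singular part. The growth is logarithmic, and its rate detects both the dimension and the flatness of the singular part. For a unit mass of dimension $n-k$ in $\mathbb R^n$ the rate lies between $k$ and $k(1+\lfloor k\rfloor/2)$, and both bounds are attained for each $k<n$. For every self-similar probability measure the rate is $k(1+m/2)$, where $m$ is the codimension of its affine hull. For a positive density on a smooth submanifold of codimension $m$ in the sphere, finite sets included, we compute $f_d^*$ up to $o(1)$. In that case $e^{p_d}$ is asymptotically the background plus a Gaussian ridge, with an explicit width of order $d^{-1-m/2}$.

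**Subject class:** 44A60, 41A17, 28A80, 94A17

## 1 Introduction

Let $\mathbf M$ be either the closure $\mathbf K$ of a bounded open subset of $\mathbb R^n$, or the sphere $\mathbb S^n$, and let $\mu$ be its Lebesgue or surface measure. For a finite measure $\nu$ on $\mathbf M$ put
$$f_d^*(\nu):=\sup_{p\in\mathbb R[x]_{2d}}\Big\{\int p\,d\nu-\int e^{p}\,d\mu\Big\}.\tag{1.1}$$
This number depends only on the moments of $\nu$ of degree at most $2d$. By the variational formula for entropy and the Weierstrass theorem, it increases to $+\infty$ with $d$ when $\nu$ has a singular part. We ask *how fast it diverges, and what the optimal density $e^{p_d}$ does with the singular mass.*

**Background:** Blekherman and Lasserre [3] proved that, for a nonzero moment sequence, (1.1) is finite exactly when the sequence is interior to the moment cone. The supremum is then attained at a polynomial $p_d$, and $e^{p_d}$ is the maximum entropy density with the given moments. A feature of their theorem is that the measure behind the data need not have a density.

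The behaviour as $d\to\infty$ is well understood when it does. If $\nu$ has finite entropy, then $e^{p_d}$ converges in $L^1$ to its density (Borwein and Lewis [4]). Barron and Sheu [2] obtained rates for smooth log-densities. For singular measures, Budišić and Putinar [5] transform the moments before maximizing the entropy. Other methods use semidefinite relaxations [13], zeros of orthogonal polynomials [11], or polynomial kernels [6].

It has long been observed in imaging that maximum entropy can resolve details finer than the classical scale $1/d$; see Frieden [9]. Narayan and Nityananda [16] argued, by a quadratic expansion and numerical examples, that its peaks are roughly Gaussian, with a sharpness depending on their height above the background. Rigorous results on this superresolution include those of Donoho et al. [7], Gamboa and Gassiat [10] and Lewis [14]. They concern nearly black objects, or data close to a sequence with a unique representation. We know of no earlier result giving the growth rate of (1.1), or the asymptotic shape of $e^{p_d}$, for a measure with a singular part.

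**Contribution:** We take $\nu=g\mu+\tau$, where the background $g$ is bounded above and away from zero. The background keeps every truncation inside the moment cone. Without it, (1.1) is already infinite for a point mass.

First let $\mathbf M=\mathbf K$, and let $\tau$ be supported in the interior of $\mathbf K$, with local dimension $n-k(x)$ at $\tau$-almost every $x$. Theorem 3.3 states that
$$\int k\,d\tau\ \le\ \liminf_{d\to\infty}\frac{f_d^*(\nu)}{\log d}\ \le\ \limsup_{d\to\infty}\frac{f_d^*(\nu)}{\log d}\ \le\ \int k\Big(1+\frac{\lfloor k\rfloor}{2}\Big)d\tau .$$
So the dimension determines the rate when it exceeds $n-1$. In lower dimension it does not. For every self-similar probability measure $\tau$, with no separation condition, we show that
$$\lim_{d\to\infty}\frac{f_d^*(\nu)}{\log d}=k\Big(1+\frac m2\Big),$$
where $m$ is the codimension of the affine hull of the support. For example, a segment and the four-corner Cantor set in the plane both have dimension one, but their rates are $3/2$ and $1$.

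Next let $\mathbf M=\mathbb S^n$, the setting used in [3] for the moment problem on $\mathbb R^n$. Let $\tau$ have density $a$ on a compact smooth submanifold $\Sigma$ of codimension $m$, with $a$ and $g$ continuous and positive. Theorem 3.6 gives
$$f_d^*(\nu)=\frac{m(m+2)}2\,\tau(\Sigma)\log d+\text{(an explicit constant)}+o(1).$$
It also shows that, up to an error tending to zero in $L^1$, the density $e^{p_d}$ is $g$ plus a Gaussian spreading of $\tau$ in the normal directions. The variance at $y\in\Sigma$ is
$$\sigma_d(y)^2=c_m\,\frac{g(y)}{a(y)}\,d^{-m-2},\qquad c_m:=\frac{(m+2)(2\pi)^m}{\omega_m},\tag{1.2}$$
where $\omega_m$ is the volume of the unit ball of $\mathbb R^m$. On the circle, an atom of mass $a$ thus becomes a Gaussian of variance $3\pi g/(ad^3)$.

Informally, spreading a mass $a$ with variance $\sigma^2$ changes the moments by $\frac12a\sigma^2$ times a Laplacian. The background has to absorb this change and remain nonnegative. A quadrature formula with a double node tells exactly how much it can absorb.

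## 2 Notation, definitions and preliminary lemmas

Throughout,
$$\nu=g\mu+\tau,\qquad 0<\inf g\le\sup g<\infty,$$
and $\tau\ne0$ is a finite positive measure whose support $Z$ lies in the interior of $\mathbf M$. On the sphere the last condition is void.

The integer $d$ is large, and $C,c$ denote positive constants independent of $d$. We write $\|\cdot\|_1$ for the norm of $L^1(\mu)$, $B(x,t)$ for a closed ball, and $\mathcal N(X,t)$ for the least number of balls of radius $t$ covering $X$. Polynomials are identified with their restrictions to $\mathbf M$. Normalizing $\mu$ to have mass one would only add $\nu(\mathbf M)\log\mu(\mathbf M)$ to (1.1).

The function maximized in (1.1) is strictly concave and tends to $-\infty$ along each ray. So it has a unique maximizer $p_d$, and
$$\int q\,e^{p_d}\,d\mu=\int q\,d\nu\qquad\forall q\in\mathbb R[x]_{2d}.\tag{2.1}$$
For lower bounds we use the following remark. If $F=F_d$ is at uniform distance $o(1)$ from $\mathbb R[x]_{2d}$ and $\int e^Fd\mu$ stays bounded, then
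$$f_d^*(\nu)\ge\int F\,d\nu-\int e^F\,d\mu-o(1).\tag{2.2}$$

We need six lemmas, all proved in Section 4. The first is a local form of the classical inequalities of Bernstein and Nikol'skii. Put
$$p^{[i]}(x):=\max_{l\le i}\ \sup_{B(x,2/d)}|\nabla^lp|.$$

**Lemma 2.1.** *Let $Y$ be a compact subset of the interior of $\mathbf M$, and let $i\ge0$. For all $p\in\mathbb R[x]_{2d}$,*
$$\int_Yp^{[i]}\,d\mu\le Cd^{\,i}\|p\|_1,\qquad \sup_Y|\nabla^ip|\le Cd^{\,n+i}\|p\|_1 .$$

**Lemma 2.2.** *For such a set $Y$, we have $\max_Yp_d\le C\log d$. Moreover $\int|p_d|\,d\nu\le C\log d$, and hence $\|p_d\|_1\le C\log d$.*

The next two lemmas serve the compact case. Lemma 2.3 is a form of Vitushkin's covering estimates; see Yomdin and Comte [18].

**Lemma 2.3.** *There is $C_0=C_0(n,N)$ with the following property. Let $Q\subset\mathbb R^n$ be a closed coordinate cube of side $\rho$, and let $X=\{x\in Q:P(x)\ge0\}$ with $\deg P\le N$. If $0<w\le t\le\rho$ and $1\le j\le n$, then*
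$$\mathcal N(X,t)>C_0(\rho/t)^{j-1}\quad\Longrightarrow\quad \mathcal N(X,w)\ge C_0^{-1}(t/w)^j .$$

We call $\tau$ *self-similar* if $\tau=\sum_i\pi_i\,(\varphi_i)_*\tau$ for finitely many contracting similarities $\varphi_i$ of $\mathbb R^n$ and positive weights $\pi_i$ of sum one. Then $Z=\bigcup_i\varphi_i(Z)$, so each $\varphi_i$ maps the affine hull of $Z$ onto itself. Non-concentration properties like the next one are familiar for such measures; compare [12].

**Lemma 2.4.** *Let $\tau$ be self-similar, let $\Sigma$ be the affine hull of $Z$, and fix $N$. Then*
$$\sup_V\ \tau\{x:\operatorname{dist}(x,V)\le\rho\}\to0\qquad(\rho\to0),$$
*where $V$ runs over the zero sets of nonzero polynomials on $\Sigma$ of degree at most $N$.*

The last two lemmas serve the sphere. One comes from Gauss–Radau quadrature and the other from the usual non-stationary phase argument.

**Lemma 2.5.** *Let $m\ge1$. There are numbers $b_D\sim\frac12c_mD^{-m-2}$ such that every polynomial $q$ of degree at most $2D$ which is nonnegative on $\mathbb S^m$ satisfies*
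$$b_D\,\Delta q(y)\le\int_{\mathbb S^m}q\qquad\forall y\in\mathbb S^m .$$
*Here $\Delta$ is the Laplace–Beltrami operator, and the integral is with respect to surface measure.*

**Lemma 2.6.** *Let $A$ be smooth and compactly supported in an open set $U\subset\mathbb S^n$. Let $\psi$ be smooth and real on $U$, with $|\nabla\psi|\le\Lambda<2$ on $\operatorname{supp}A$. Then for every $N$, the function $Ae^{\mathrm id\psi}$ is at uniform distance $O(d^{-N})$ from $\mathbb C[x]_{2d}$. For fixed $A$ and $\Lambda$, this is uniform over $\psi$ in a bounded subset of $C^\infty(U)$.*

## 3 Singular Measures

### 3.1 The compact case.

Let $\mathbf M=\mathbf K$. We assume that the local dimension
$$s(x):=\lim_{t\to0}\frac{\log\tau(B(x,t))}{\log t}$$
exists $\tau$-almost everywhere. It then lies in $[0,n]$ almost everywhere, and we put $k(x):=n-s(x)$. By a theorem of Feng and Hu [8], the local dimension of any self-similar measure exists and is constant almost everywhere.

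**Lemma 3.1.** *Suppose that $Z$ lies in an embedded $C^\infty$ submanifold $\Sigma\subset\mathbb R^n$ of codimension $m\ge0$. Then*
$$\liminf_{d\to\infty}\frac{f_d^*(\nu)}{\log d}\ge\Big(1+\frac m2\Big)\int k\,d\tau .$$

*Proof.* Take a relatively compact open subset $\Sigma'$ of $\Sigma$ containing $Z$. Let $U$ be a thin tube over it, with points $y+z$, where $y\in\Sigma'$ and $z$ is normal at $y$. Choose a smooth compactly supported $H\ge0$ on $\mathbb R^n$ with $H(y+z)=|z|^2$ on $U$. If $m=0$, take $H=0$. Then $H(x)\le C|x-y|^2$ for all $x\in\mathbb R^n$ and $y\in Z$.

Fix $\epsilon\in(0,1)$, put $r=d^{-1+\epsilon}$, and define
$$u(x):=r^{-n}\int\Big(1+\frac{|x-y|^2}{r^2}\Big)^{-n-1}d\tau(y),\qquad F:=\Big(1+\frac m2\Big)\log(1+u)-\frac{uH}{r^2}.$$
We have $u\le Cr^{-n}$ and $|\partial^\alpha u|\le C_\alpha r^{-|\alpha|}u$. In particular $u$ changes by a bounded factor over distances at most $r$. Also $\int u\,dx\le C$ and $r^{-2}\int uH\,dx\le C$.

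On a cube containing $\mathbf K$, we have $\|F\|_{C^N}\le C_Nr^{-n-2-N}$. Jackson's theorem (see [1]) approximates $F$ uniformly from $\mathbb R[x]_{2d}$ with error at most $C_Nd^{-N}\|F\|_{C^N}$. This is $o(1)$ once $N>(n+2)/\epsilon$.

Next we check that $\int e^Fd\mu\le C$. This is clear for $m=0$. For $m\ge1$, the function $e^F=(1+u)^{1+m/2}e^{-uH/r^2}$ is bounded off $U$, because $u$ is. It is also bounded on the part of $U$ where $|z|\ge r$. For the remaining part, put $v=1+u(y)$. Then
$$\int_{|z|\le r}e^{F(y+z)}dz\le Cv^{1+m/2}\int_{\mathbb R^m}e^{-cv|z|^2/r^2}dz\le Cvr^m\le C\int_{|z|\le r}\big(1+u(y+z)\big)dz,$$
and we integrate over $y\in\Sigma'$.

Since $H=0$ on $Z$ and $g$ is bounded, (2.2) gives
$$f_d^*(\nu)\ge\Big(1+\frac m2\Big)\int\log(1+u)\,d\tau-C.$$
Finally $u(x)\ge cr^{-n}\tau(B(x,r))$, so $\liminf\log(1+u)/\log d\ge(1-\epsilon)k$ almost everywhere. Apply Fatou's lemma and let $\epsilon\to0$. ∎

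For the upper bound we show that if $p_d$ is large on a substantial part of $\tau$, then it is large on a set whose volume is too big for (2.1).

**Lemma 3.2.** *Define $j(x)$ in one of two ways:*

*(i) $j(x)=\lceil s(x)\rceil$;*

*(ii) if $\tau$ is self-similar, $j(x)=\dim\Sigma$, where $\Sigma$ is the affine hull of $Z$.*

*Put $\Theta(x):=k(x)\big(1+\frac{n-j(x)}2\big)$. Then $\int(p_d/\log d-\Theta)^+\,d\tau\to0$.*

*Proof.* Fix numbers $0<\eta<\epsilon<1$, $s\in[0,n]$, $t_0>0$ and $j\in\{0,\dots,n\}$. In case (ii) take $j=\dim\Sigma$. In case (i) assume that
$$4\eta<\epsilon(s-j+1).\tag{3.1}$$
Let
$$A:=\{x\in Z:\ t^{s+\eta}\le\tau(B(x,t))\le t^{s-\eta}\ \text{ for all }0<t\le t_0\},$$
$$\theta_0:=(1+\epsilon)\Big[(n-s+\eta)\Big(1+\frac{n-j}2\Big)+j\epsilon\Big].$$
We claim that for each $\theta>\theta_0$, the set $S_d:=\{x\in A:p_d(x)\ge\theta\log d\}$ satisfies $\tau(S_d)\to0$. Suppose instead that $\tau(S_d)\ge\gamma>0$ along a subsequence.

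*Step 1: reduction to bounded degree.* Put
$$r=d^{-1-\epsilon},\qquad t=r^{1+\epsilon},\qquad w=r^{1+(n-s+\eta)/2}.$$
Partition $\mathbb R^n$ into grid cubes $Q$ of side $r$, and keep those that meet $Z$. Write $3Q$ and $5Q$ for the closed concentric dilates. Fix $N>n/\epsilon$, and let $P_Q$ be the Taylor polynomial of $p_d$ of degree $N$ at the centre of $Q$. By Lemmas 2.1 and 2.2,
$$|p_d-P_Q|\le C(rd)^{N+1}d^n\log d\le1\quad\text{on }5Q .$$
Thus $X_Q:=\{x\in3Q:P_Q(x)\ge\theta\log d-1\}$ contains $S_d\cap Q$, and $p_d\ge\theta\log d-2$ on $X_Q$.

*Step 2: at least $cr^{-s+\eta}$ cubes satisfy*
$$\mathcal N(X_Q,w)\ge c\,(t/w)^j.\tag{3.2}$$
A cube meeting $A$ has $\tau(3Q)\ge r^{s+\eta}$ and $\tau(Q)\le Cr^{s-\eta}$. In particular there are at most $Cr^{-s-\eta}$ such cubes.

Given $S\subset S_d$ with $\tau(S)\ge\gamma/2$, call $Q$ *heavy* if $\tau(S\cap Q)\ge r^{s+2\eta}$. The other cubes carry a mass $O(r^\eta)$ of $S$, so there are at least $cr^{-s+\eta}$ heavy cubes. We show that, for a suitable $S$, they all satisfy (3.2). This is trivial if $j=0$ or $t\le w$, so assume $j\ge1$ and $w<t$.

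In case (i) take $S=S_d$. A ball of radius $t$ meeting $A$ has mass at most $Ct^{s-\eta}$. So for a heavy cube,
$$\mathcal N(X_Q,t)\ge c\,r^{s+2\eta}t^{-s+\eta}\ge c\,r^{4\eta-\epsilon s}.$$
By (3.1) this exceeds $C_0(3r/t)^{j-1}$ for large $d$, and Lemma 2.3 gives (3.2).

In case (ii) let $V_Q=\{x\in\Sigma:P_Q(x)=\theta\log d-1\}$, unless this set is all of $\Sigma$, in which case let $V_Q=\emptyset$. Put
$$E=\bigcup_Q\{x\in Q:\operatorname{dist}(x,V_Q)\le t\}.$$
Iterating the self-similarity writes $\tau$ as a convex combination of measures $\varphi_*\tau$, where each $\varphi$ is a composition of the $\varphi_i$ with ratio in $[cr,r]$. Each $\varphi(Z)$ meets a bounded number of cubes. Apply Lemma 2.4 to the sets $\varphi^{-1}(V_Q)$ with $\rho=Ct/r\to0$. It gives $\varphi_*\tau(E)\to0$ uniformly in $\varphi$, so $\tau(E)\to0$.

Take $S=S_d\setminus E$. If $x\in S\cap Q$, then $P_Q-\theta\log d+1$ is nonnegative at $x$. On the $j$-dimensional disc $B(x,t)\cap\Sigma$ it either has no zero or vanishes identically. So this disc lies in $X_Q$, and (3.2) follows.

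*Step 3: volume.* Since $5Q\subset B(x,2/d)$ for $x\in Q$, Lemmas 2.1 and 2.2 give
$$\sum_Qr^n\sup_{5Q}|\nabla^2p_d|\le Cd^2\log d.$$
Hence at least half of the cubes from Step 2 satisfy
$$\sup_{5Q}|\nabla^2p_d|\le Cr^{-(n-s+\eta)}d^2\log d\le w^{-2}.$$
In such a cube take a maximal $w$-separated subset of $X_Q$. It has at least $c(t/w)^j$ points. The open balls of radius $w/2$ around them are disjoint and lie in $5Q$. On at least half of each ball the linear Taylor term of $p_d$ at the centre is nonnegative, and there $p_d\ge\theta\log d-3$. The cubes $5Q$ have bounded overlap, so
$$\nu(\mathbf K)=\int e^{p_d}d\mu\ge c\,d^{\theta}\,r^{-s+\eta}\,(t/w)^jw^n=c\,d^{\theta-\theta_0}.$$
This is impossible for large $d$, and the claim is proved.

*Step 4: conclusion.* Keep $\epsilon$ fixed. Almost every $x$ belongs to a set $A$ with $j=j(x)$, with rational $s,\eta,t_0$, and with $|s-s(x)|<\eta$. In case (i), condition (3.1) can be met because $s(x)-j(x)+1>0$. For these parameters $\theta_0\le\Theta(x)+C_1\epsilon$, where $C_1$ depends only on $n$.

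There are countably many such choices, so the claim gives
$$\tau\{p_d/\log d>\Theta+(C_1+1)\epsilon\}\to0 .$$
As $\epsilon$ is arbitrary and $p_d/\log d\le C$ on $Z$, the lemma follows. ∎

Since $p_d\le e^{p_d}$ and $g$ is bounded, (2.1) gives
$$f_d^*(\nu)\le C+\int p_d\,d\tau.\tag{3.3}$$
So Lemma 3.2 implies $\limsup f_d^*(\nu)/\log d\le\int\Theta\,d\tau$. In case (i), note that $n-j(x)=\lfloor k(x)\rfloor$.

Suppose now that $\Theta\le(1+m/2)k$, with $m$ as in Lemma 3.1. Then the upper and lower bounds agree. Moreover, the positive part of $p_d/\log d-(1+m/2)k$ tends to zero in $L^1(\tau)$. By (3.3) and Lemma 3.1, the integral of this function has nonnegative lower limit, so its negative part tends to zero as well. Together these facts give our first theorem.

**Theorem 3.3.** *Let $\mathbf K\subset\mathbb R^n$ be the closure of a bounded open set. Let $\nu=g\mu+\tau$, where $g$ is bounded above and away from zero, and $\tau$ is supported in the interior of $\mathbf K$ and has local dimension $n-k(x)$ almost everywhere. Let $\Sigma$ be an embedded $C^\infty$ submanifold of codimension $m$ containing $\operatorname{supp}\tau$; the choice $\Sigma=\mathbb R^n$, $m=0$ is always allowed.*

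*(a) We have*
$$\Big(1+\frac m2\Big)\int k\,d\tau\le\liminf_{d\to\infty}\frac{f_d^*(\nu)}{\log d}\le\limsup_{d\to\infty}\frac{f_d^*(\nu)}{\log d}\le\int k\Big(1+\frac{\lfloor k\rfloor}2\Big)d\tau .$$

*(b) Suppose either that $k<m+1$ almost everywhere, or that $\tau$ is self-similar and $\Sigma$ is the affine hull of its support. Then*
$$\frac{f_d^*(\nu)}{\log d}\to\Big(1+\frac m2\Big)\int k\,d\tau,\qquad\text{and}\qquad\frac{p_d}{\log d}\to\Big(1+\frac m2\Big)k\quad\text{in }L^1(\tau).$$

Both bounds in (a) are sharp. Take a real $k\in[0,n)$ and an integer $m\in[0,k]$. Put $\lambda=2^{-(n-m)/(n-k)}\le1/2$, and consider the self-similar measure of the maps $x\mapsto\lambda x$ and $x\mapsto\lambda x+1-\lambda$ with equal weights. The product of $n-m$ copies of it is self-similar and has dimension $n-k$. A similar copy placed inside $\mathbf K$ has an affine hull of codimension $m$, so its rate is $k(1+m/2)$. This is the lower bound, and for $m=\lfloor k\rfloor$ it is also the upper bound.

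On an interval, a unit mass of constant dimension $s>0$ has rate $1-s$, while a unit atom has rate $3/2$. The rate of an atom is therefore not the limit of the rates of thin Cantor measures.

Outside case (b) we do not claim that the limit exists. The theorem also leaves open singular parts that touch $\partial\mathbf K$.

### 3.2 The sphere and the moment problem on $\mathbb R^n$.

Let $\mathbf M=\mathbb S^n$. Let $\Sigma$ be a compact $C^\infty$ submanifold without boundary, not necessarily connected, of codimension $m\in\{1,\dots,n\}$. Write $dy$ for its volume measure, which is counting measure if $m=n$. We take $\tau=a\,dy$, with $a$ and $g$ continuous and positive.

For small $\delta>0$, the points at distance less than $\delta$ from $\Sigma$ have unique coordinates
$$(y,z)\mapsto y\cos|z|+\frac{z}{|z|}\sin|z|,$$
where $y\in\Sigma$, and $z$ lies in the normal space $N_y\cong\mathbb R^m$ with $|z|<\delta$. In these coordinates $d\mu=J\,dz\,dy$, where $J$ is smooth, $J(y,0)=1$ and $\frac12\le J\le2$.

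For a positive function $v$ on $\Sigma$, define the Gaussian ridge
$$G[v](y,z):=\frac{a(y)}{J(y,z)}\,\frac{e^{-|z|^2/2v(y)}}{(2\pi v(y))^{m/2}}\quad\text{for }|z|\le 1/d,\qquad G[v]:=0\ \text{ elsewhere}.$$
For $v$ of order $d^{-m-2}$, the truncation and the factor $J$ only change this function by $o(1)$ in $L^1$. With $\sigma_d$ as in (1.2), put
$$\mathcal E_d:=\int(g\log g-g)\,d\mu+\int_\Sigma a\Big(\log\frac{a}{(2\pi e\,\sigma_d^2)^{m/2}}-1\Big)dy .$$

**Lemma 3.4.** *We have $f_d^*(\nu)\ge\mathcal E_d-o(1)$.*

*Proof.* On $\mathbb R^m$ consider the probability density $\kappa(\xi)=\frac{m+2}{2\omega_m}(1-|\xi|^2)^+$, and let $R(u)=\int e^{\mathrm i\xi\cdot u}\kappa(\xi)\,d\xi$. The function $R$ is real and radial, and $|R|\le R(0)=1$. By Plancherel's theorem,
$$\int|u|^2R(u)^2\,du=(2\pi)^m\int|\nabla\kappa|^2\,d\xi=m\,c_m.\tag{3.4}$$

Fix $\lambda\in(0,1)$, a function $h\in C^\infty(\mathbb S^n)$, and positive functions $\alpha,\beta\in C^\infty(\Sigma)$. Let $\chi(z)$ be a smooth radial cutoff with small support, with $0\le\chi\le1$ and $\chi(0)=1$. Put
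$$\beta_d:=d^{m+2}\beta,\qquad L:=\log\alpha+\frac m2\log\frac{\beta_d}{2\pi}-h|_\Sigma,$$
$$F:=h+\chi(z)\Big(L(y)-\tfrac12\beta_d(y)|z|^2\Big)R(\lambda dz)^2 .$$

We first approximate $F$ by polynomials. Use a finite partition of unity on $\Sigma$ and local orthonormal normal frames, so that $z\in\mathbb R^m$. Then
$$R(\lambda dz)^2=\int_{|\xi|\le2}e^{\mathrm id\lambda\,\xi\cdot z}\,(\kappa*\kappa)(\xi)\,d\xi .$$
On $\Sigma$ the gradient of $\lambda\,\xi\cdot z$ has length $\lambda|\xi|\le2\lambda$. We choose $\operatorname{supp}\chi$ so small that this length is at most $1+\lambda<2$ there. The remaining factors are fixed smooth functions multiplied by $1$, $\log d$ or $d^{m+2}$. By Lemma 2.6, after taking real parts, $F-h$ is at uniform distance $o(1)$ from $\mathbb R[x]_{2d}$. The same holds for the fixed function $h$.

Where $L-\frac12\beta_d|z|^2\le0$, we have $F\le h$. In the rest of the tube, $F\le h+L-\frac12\beta_d|z|^2$. Integrating this Gaussian in $z$ gives
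$$\int e^F d\mu\le\int e^h\,d\mu+\int_\Sigma\alpha\,dy+o(1).$$
For large $d$ we have $L\ge0$. So (3.4) and dominated convergence give
$$\int F\,d\nu\ge\int hg\,d\mu+\int_\Sigma a\Big(\log\alpha+\frac m2\log\frac{\beta_d}{2\pi}\Big)dy-\frac{m\,c_m}{2\lambda^{m+2}}\int_\Sigma\beta g\,dy-o(1).$$
By (2.2), the lower limit of $f_d^*(\nu)-\frac{m(m+2)}2\tau(\Sigma)\log d$ is therefore at least
$$\int(hg-e^h)\,d\mu+\int_\Sigma\Big(a\log\alpha-\alpha+\frac m2\,a\log\frac\beta{2\pi}-\frac{m\,c_m\,\beta g}{2\lambda^{m+2}}\Big)dy .$$
Now let $\lambda\to1$, and let $h\to\log g$, $\alpha\to a$ and $\beta\to a/(c_mg)$ uniformly. The last expression tends to $\mathcal E_d-\frac{m(m+2)}2\tau(\Sigma)\log d$, which does not depend on $d$. ∎

For the converse, fix $\lambda\in(0,1)$. With $b_D$ from Lemma 2.5, put
$$\ell=\lfloor\sqrt d\rfloor,\qquad b=b_{d+\ell},\qquad v(y)=2\lambda b\,g(y)/a(y).$$
The ratio $v/\sigma_d^2$ is constant on $\Sigma$ and tends to $\lambda$.

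**Lemma 3.5.** *There are functions $\rho=\rho_d\ge0$ with $\|\rho-g-G[v]\|_1\to0$ and*
$$f_d^*(\nu)+\int\big(\sqrt\rho-e^{p_d/2}\big)^2d\mu\le\mathcal E_d+\frac m2\,\tau(\Sigma)\log\frac1\lambda+o(1).$$

*Proof.* Write $p=p_d$, and let $\Delta^\perp p(y)$ be the Laplacian of $z\mapsto p(y,z)$ at $z=0$.

*Step 1: spreading $\tau$.* Expand $p(y,z)$ to third order in $z$ and integrate against $G[v]$. The odd terms vanish. The truncation at $|z|=1/d$ changes the Gaussian moments by $O(e^{-cd^m})$. This is negligible, since $p$ and $\nabla^2p$ are bounded by a power of $d$.

For $|z|\le1/d$, the value $p^{[4]}(y,z)$ bounds the derivatives of $p$ of order at most four on $B(y,1/d)$. Averaging over such $z$, we see that the Taylor remainder contributes at most
$$C(\max v)^2\,d^m\int p^{[4]}d\mu\le Cd^{-m}\log d,$$
by Lemmas 2.1 and 2.2. As $av/2=\lambda bg$, we obtain
$$\int p\,d\tau=\int p\,G[v]\,d\mu-\lambda\int_\Sigma g\,b\,\Delta^\perp p\,dy+o(1).\tag{3.5}$$

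*Step 2: compensation by the background.* Let $T=C\log d$ be an upper bound for $p$ on $\mathbb S^n$. For $y\in\Sigma$ let $S_y$ be the unit sphere of $\mathbb Ry\oplus N_y$. It is a copy of $\mathbb S^m$, with volume element $(\sin|z|/|z|)^{m-1}dz$. On $S_y$ consider the polynomial
$$\phi(x)=\Big(\frac{1+\langle x,y\rangle}2\Big)^{\ell}=\cos^{2\ell}(|z|/2).$$
At $y$ it has value $1$, gradient $0$ and Laplacian $-m\ell/2$. The polynomial $(T-p)\phi$ is nonnegative on $S_y$ and has degree at most $2(d+\ell)$. So Lemma 2.5 gives
$$-b\,\Delta^\perp p(y)\le-\int_{S_y}p\,\phi+T\int_{S_y}\phi+\frac{bm\ell}2\big(T-p(y)\big).$$
The second term on the right is $O(\ell^{-m/2}\log d)$. The third has norm $O(b\ell\log d)$ in $L^1(\Sigma)$, by Lemma 2.2. In the first, the region $|z|\ge\delta$ contributes $O(e^{-c\ell}d^n\log d)$. All three errors tend to zero.

Define
$$W(y,z):=\lambda\,g(y)\,\frac{\cos^{2\ell}(|z|/2)}{J(y,z)}\Big(\frac{\sin|z|}{|z|}\Big)^{m-1}\quad\text{for }|z|<\delta,$$
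and $W:=0$ elsewhere. Multiply the last inequality by $\lambda g(y)$, integrate over $\Sigma$, and insert the result in (3.5). This gives
$$\int p\,d\nu\le\int p\,\rho\,d\mu+o(1),\qquad\rho:=g-W+G[v].\tag{3.6}$$
Since $\lambda<1$, continuity gives $W\le g$ on a fixed neighbourhood of $\Sigma$. Outside any neighbourhood of $\Sigma$, $W\to0$ uniformly. Hence $0\le W\le g$ for large $d$, so that $\rho\ge0$, and $\|W\|_1\to0$.

*Step 3: entropy.* Let $\Phi(t)=t\log t-t$. The inequality $\log t\le t-1$, applied to $t=e^{p/2}/\sqrt\rho$, gives
$$p\rho-e^p+(\sqrt\rho-e^{p/2})^2\le\Phi(\rho),$$
and this also holds where $\rho=0$. In view of (3.6), it remains to compute $\int\Phi(\rho)\,d\mu$.

Off the tube $|z|\le1/d$ we have $\rho=g-W$. The integral over this region tends to $\int\Phi(g)\,d\mu$ by dominated convergence. The tube has measure $O(d^{-m})$. On it, $g-W$ is bounded and $G[v]$ is at most a power of $d$, so $|\Phi(\rho)-\Phi(G[v])|\le C\log d$. Finally,
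$$\int\Phi(G[v])\,d\mu=\int_\Sigma a\Big(\log\frac a{(2\pi ev)^{m/2}}-1\Big)dy+o(1).$$
Since $v/\sigma_d^2\to\lambda$, the lemma follows. ∎

Letting $\lambda\to1$, Lemmas 3.4 and 3.5 give $f_d^*(\nu)=\mathcal E_d+o(1)$. For fixed $\lambda$, the same lemmas and the Cauchy–Schwarz inequality give
$$\limsup_{d\to\infty}\|e^{p_d}-g-G[v]\|_1\le C\sqrt{\log(1/\lambda)},$$
with $C$ independent of $\lambda$. Also, $\limsup\|G[v]-G[\sigma_d^2]\|_1$ is at most $\tau(\Sigma)$ times the $L^1$ distance between the centred Gaussian densities with covariances $\lambda I$ and $I$. Both bounds tend to zero as $\lambda\to1$. We have reached our second theorem.

**Theorem 3.6.** *Let $\Sigma\subset\mathbb S^n$ be a compact $C^\infty$ submanifold without boundary, of codimension $m\ge1$. Let $\nu=g\mu+a\,dy$, where $g$ and $a$ are continuous and positive on $\mathbb S^n$ and $\Sigma$ respectively. With $c_m$ and $\sigma_d$ as in (1.2), as $d\to\infty$,*
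$$f_d^*(\nu)=\frac{m(m+2)}2\Big(\int_\Sigma a\,dy\Big)\log d+\int(g\log g-g)\,d\mu+\int_\Sigma a\Big(\log a-1+\frac m2\log\frac{a}{2\pi e\,c_m\,g}\Big)dy+o(1),$$
*and*
$$\big\|e^{p_d}-g-G[\sigma_d^2]\big\|_1\to0 .$$

If $\nu$ is invariant under $x\mapsto-x$, then $p_d$ is even by uniqueness. It is then the restriction of a form of degree $2d$. So, up to the normalization of $\mu$, Theorem 3.6 also describes the homogenized barrier that [3, Theorem 3.4] attaches to the moment problem on $\mathbb R^n$.

The case $m=n$ is that of finitely many point sources on a background. It gives a rigorous asymptotic form of the Gaussian peaks described in [16], with width $(c_ng/a)^{1/2}d^{-1-n/2}$.

## 4 Proofs of the Lemmas

*Proof of Lemma 2.1.* By compactness it suffices to prove the first inequality in a neighbourhood of each $x_0\in Y$. We define a map $\Psi$ from the torus $(\mathbb R/2\pi\mathbb Z)^n$ into $\mathbf M$. For $\mathbf K$, take $\Psi(\theta)=x_0+h(\cos\theta_1,\dots,\cos\theta_n)$ with $h$ small. For $\mathbb S^n$, take spherical coordinates, rotated so that $\Psi(\frac\pi2,\dots,\frac\pi2)=x_0$.

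In both cases almost every point has at most $2^n$ preimages. The Jacobian is $|\mathcal J|$, where $\mathcal J$ is a fixed trigonometric polynomial that does not vanish at $(\frac\pi2,\dots,\frac\pi2)$. Hence $F=(p\circ\Psi)\mathcal J$ is a trigonometric polynomial of degree at most $C_1d$ in each variable, and $\|F\|_{L^1}\le2^n\|p\|_1$.

Choose a Schwartz function $\zeta$ with $\hat\zeta=1$ on $[-C_1,C_1]^n$. Then $F=F*d^n\zeta(d\,\cdot)$, the convolution being over $\mathbb R^n$. For any fixed $C_2$,
$$\sup_{|\theta'-\theta|\le C_2/d}|\partial^\alpha F(\theta')|\le d^{|\alpha|}\big(|F|*d^n\zeta_\alpha(d\,\cdot)\big)(\theta),\qquad\zeta_\alpha(u):=\sup_{|u'-u|\le C_2}|\partial^\alpha\zeta(u')| .$$
Since $\zeta_\alpha$ is integrable, the integral of the left side over the torus is at most $Cd^{|\alpha|}\|p\|_1$. Near $x_0$ we have $p=(F/\mathcal J)\circ\Psi^{-1}$, so the chain rule gives the first inequality.

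For the second, note that $|\nabla^ip(x)|\le p^{[i]}(x')$ for all $x'\in B(x,1/d)$. Average over $x'$ and apply the first inequality to a slightly larger set $Y$. ∎

*Proof of Lemma 2.2.* We may assume $Y\supset Z$. Write $p=p_d$ and $T=\max(1,\max_Yp)$. By (2.1),
$$\int p^+d\nu\le(\sup g)\int e^pd\mu+T\tau(Z)\le CT,\qquad\int p\,d\nu=\int pe^p\,d\mu\ge-\mu(\mathbf M).$$
Hence $\int|p|\,d\nu\le CT$ and $\|p\|_1\le CT$. By Lemma 2.1, $|\nabla p|\le Cd^{n+1}T$ on a fixed neighbourhood of $Y$.

If $T>1$, then $p\ge T-1$ on a ball of radius $c/(d^{n+1}T)$. So $\nu(\mathbf M)=\int e^pd\mu\ge ce^T(d^{n+1}T)^{-n}$, which forces $T\le C\log d$. ∎

*Proof of Lemma 2.3.* For $I\subset\{1,\dots,n\}$, let $V_I$ be the $|I|$-dimensional measure of the coordinate projection of $X$ to $\mathbb R^I$, with $V_\emptyset=1$. By Milnor's bound [15], the intersection of $X$ with any affine subspace has at most $C_1=C_1(n,N)$ connected components.

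Take a grid of mesh $t$, translated uniformly at random. For each closed grid cube meeting $X$, choose a face of least dimension that meets $X$; this may be the cube itself. The set $X$ misses the relative boundary of this face. So the relative interior of the face contains a whole component of the intersection of $X$ with the affine span of the face.

That span is a grid flat, obtained by fixing the coordinates in some set $I$. The expected number of such flats meeting $X$ is $V_It^{-|I|}$. Each of them contains at most $C_1$ chosen faces that span it, and each face belongs to at most $2^n$ cubes. Therefore
$$\mathcal N(X,t)\le C_2\sum_IV_I\,t^{-|I|},\qquad C_2=C_2(n,N).$$
If $\mathcal N(X,t)>2^nC_2(\rho/t)^{j-1}$, then $V_It^{-|I|}>(\rho/t)^{j-1}\ge1$ for some $I$. Since $V_I\le\rho^{|I|}$, we must have $|I|\ge j$. Projecting a cover of $X$ to $\mathbb R^I$ gives
$$\mathcal N(X,w)\ge V_I(2w)^{-|I|}\ge2^{-n}(t/w)^{|I|}\ge2^{-n}(t/w)^j.\qquad∎$$

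*Proof of Lemma 2.4.* We may assume that $\tau$ is a probability measure and that $\Sigma=\mathbb R^j$ with $j\ge1$.

First we show that no nonzero polynomial vanishes on $Z$. Otherwise take such a $P$ of least degree. By minimality, $\nabla P(x)\neq0$ for some $x\in Z$. There are compositions $\varphi$ of the $\varphi_i$, with ratios $\lambda_\varphi\to0$, such that $x\in\varphi(Z)$. The polynomials $\lambda_\varphi^{-1}P\circ\varphi$ vanish on $Z$. A subsequence of them converges to an affine function whose gradient has length $|\nabla P(x)|$. This is impossible, because $Z$ affinely spans $\mathbb R^j$.

Fix a norm on the polynomials of degree at most $N$. If $P_l\to P$ and $\rho_l\to0$ with $\rho_l\ge0$, then
$$\limsup_l\ \tau\{|P_l|\le\rho_l\}\le\tau\{P=0\}.\tag{4.1}$$
For $P\ne0$ the right side is less than $1$, by the first step. By compactness of the unit sphere, there is thus $\gamma>0$ with $\tau\{P=0\}\le1-\gamma$ for all nonzero $P$ of degree at most $N$.

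Let $i_1,i_2,\dots$ be independent indices with law $(\pi_i)$. The point $\xi=\lim_l\varphi_{i_1}\circ\dots\circ\varphi_{i_l}(0)$ has law $\tau$, and
$$\Pr\big(P(\xi)=0\mid i_1,\dots,i_l\big)=\tau\{P\circ\varphi_{i_1}\circ\dots\circ\varphi_{i_l}=0\}\le1-\gamma .$$
By Lévy's zero-one law, the left side converges almost surely to the indicator of the event $P(\xi)=0$. Hence $\tau\{P=0\}=0$.

By (4.1) and compactness again, $\sup_{\|P\|=1}\tau\{|P|\le\rho\}\to0$ as $\rho\to0$. Finally, if $\|P\|=1$ and $x\in Z$ is within distance $\rho\le1$ of a zero of $P$, then $|P(x)|\le C\rho$. ∎

*Proof of Lemma 2.5.* Averaging over the orthogonal maps that fix $y$ changes neither side. So we may assume $q(x)=Q(\langle x,y\rangle)$, where $\deg Q\le2D$ and $Q\ge0$ on $[-1,1]$. With $w(t)=(1-t^2)^{m/2-1}$,
$$\Delta q(y)=-mQ'(1),\qquad\int_{\mathbb S^m}q=m\,\omega_m\int_{-1}^1Qw\,dt .$$
Let $P$ be the orthogonal polynomial of degree $D$ for the weight $(1-t)^2w$, normalized by $P(1)=1$. Let $t_1,\dots,t_D\in(-1,1)$ be its zeros.

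Any polynomial $H$ of degree at most $2D+1$ can be written as $H(1)-H'(1)(1-t)+(1-t)^2H_1$ with $\deg H_1\le2D-1$. Gauss quadrature for $H_1$ gives
$$\int Hw\,dt=A\,H(1)-B\,H'(1)+\sum_iw_iH(t_i),$$
where $A$, $B$ and $w_i>0$ do not depend on $H$. The choice $H=(1-t)P^2$ shows that $B=\int(1-t)P^2w\,dt>0$. The choice $H=P^2$ shows that $A=\int P^2w\,dt+2BP'(1)>0$. Therefore $\int Qw\,dt\ge-BQ'(1)$. This is the stated inequality with $b_D=\omega_mB$.

To compute $B$, let $K_D$ be the Christoffel–Darboux kernel of degree $D$ for the Jacobi weight $(1-t)w=(1-t)^{m/2}(1+t)^{m/2-1}$. Then $P=K_D(\cdot,1)/K_D(1,1)$, so $B=1/K_D(1,1)$. By [17, §4.5],
$$K_D(1,1)=\frac{2^{-m}\,\Gamma(D+m+1)\,\Gamma(D+\frac m2+2)}{\Gamma(\frac m2+1)\,\Gamma(\frac m2+2)\,\Gamma(D+\frac m2)\,\Gamma(D+1)}\sim\frac{2^{-m}D^{m+2}}{\Gamma(\frac m2+1)\,\Gamma(\frac m2+2)} .$$
Since $\Gamma(\frac m2+1)=\pi^{m/2}/\omega_m$, we get $b_D\sim\frac12c_mD^{-m-2}$. ∎

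*Proof of Lemma 2.6.* Let $\Pi_l$ be the orthogonal projection onto the spherical harmonics of degree $l>2d$, and put $E=l(l+n-1)$. On $\operatorname{supp}A$ we have $E-d^2|\nabla\psi|^2\ge(1-\Lambda^2/4)\,l^2$. With $B=A/(E-d^2|\nabla\psi|^2)$, a direct computation gives
$$Ae^{\mathrm id\psi}=(\Delta+E)\big(Be^{\mathrm id\psi}\big)+A_1e^{\mathrm id\psi},\qquad A_1=-\mathrm id\,\big(2\nabla\psi\cdot\nabla B+B\Delta\psi\big)-\Delta B .$$
The projection $\Pi_l$ annihilates the first term. Moreover $\operatorname{supp}A_1\subset\operatorname{supp}A$, and $\|A_1\|_{C^j}\le C_j\,l^{-1}\|A\|_{C^{j+2}}$ for every $j$. Iterating, we obtain $\|\Pi_l(Ae^{\mathrm id\psi})\|_{L^2}\le C_Nl^{-N}$ for every $N$.

The uniform norm of a spherical harmonic of degree $l$ is at most $Cl^{(n-1)/2}$ times its $L^2$ norm. Summing over $l>2d$ proves the lemma. The constants depend only on $N$, $\Lambda$, $A$ and bounds for finitely many derivatives of $\psi$ on $\operatorname{supp}A$. ∎
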